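# Local Optimistic Optimization: √K Local Regret from Any Local Maximum in Smooth Exponential-Family MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based reinforcement learning agent can explore by maximizing one objective, value plus weighted log-posterior, jointly over policy and model. The theory of this method assumes a global maximizer, which is intractable to find, while implementations run gradient ascent. This paper determines what local optimization achieves. We consider exponential-family transitions whose $m$-dimensional natural parameter is linear in $d$ features, with known bounded rewards, smooth deterministic policies and a softly truncated Gaussian prior. If the agent executes an arbitrary local maximum in each of $K$ episodes, the squared policy gradients of the true environment sum to $\tilde O(d\sqrt{mK})$, for fixed norm, smoothness and curvature bounds. This holds even when an adversary changes the task in every episode. For a fixed task, one clipped natural gradient step per episode attains the same bound without a planner, a bonus or action noise. The rate is optimal in $d$ and $K$ up to logarithms. The guarantee fails for local maxima of confidence-set optimism, and it cannot be strengthened from stationarity to local optimality.

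## 1 Introduction

In reinforcement learning (RL), an agent must earn rewards in an environment that it can learn about only by acting. A standard way to reconcile the two aims is optimism: among the plausible models, act on the one that promises the most. Finding that model is NP-hard even in linear bandits [1].

Wu, Li, Zhang and Yu [2] proposed to ease this problem by replacing the plausibility constraint with a penalty. Their Bayesian optimistic optimization (BOO) maximizes the value plus a multiple of the log-posterior. They prove $\tilde O(\sqrt K)$ regret for a global maximizer. Their gradient-based implementation, however, takes one step per episode, and they observe that it can stall at local optima. The proof compares the chosen pair with the true model and its optimal policy, so it says nothing about such points.

Even when the model is known, gradient ascent over a general policy class offers only local guarantees, the basic one being a small policy gradient. The natural question is whether local optimization of BOO retains this guarantee when the model is unknown. Fitting the data is not enough. Data from a deterministic policy need not reveal what nearby actions would do, so a model can predict every observation and still have the wrong policy gradient [3].

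We answer the question for smooth exponential-family MDPs with known bounded rewards and the prior specified in Section 2. There are three contributions.

- We prove that any sequence of local maxima of the BOO objective has $\tilde O(\sqrt K)$ local regret, defined as the sum of squared true policy gradients. No identifiability, excitation or gradient domination is assumed, and the task may change adversarially.
- For a fixed task, we prove the same bound for one gradient step per episode. The bound does not depend on the dimension of the action or of the policy.
- We prove a lower bound that matches in $d$ and $K$. We also show that constrained optimism has local maxima with nearly linear local regret. In this precise sense, relaxing the constraint makes optimism easier to optimize.

## 2 Preliminaries

This section introduces the model class, the objective and the performance measure. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|E\|_G^2=\operatorname{tr}(EGE^\top)$. Subscripts $u,u',E$ denote directional derivatives.

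### 2.1 Reinforcement Learning in Exponential-Family MDPs

An episode has $H$ periods. The next state is drawn from

$$P_W(ds'\mid s,a)=\exp\big(\langle W\phi(s,a),\psi(s')\rangle-A(W\phi(s,a))\big)\,\nu(ds').$$

The features $\phi\in\mathbb R^d$, the statistic $\psi\in\mathbb R^m$ and the measure $\nu$ are known, and $A$ is the log-partition function. The true matrix $W^*\in\mathbb R^{m\times d}$ is unknown.

**Assumption 1 (Model class).** For known $b\ge1$ and $\kappa\in(0,1]$, we have $\|W^*\|\le b/2$. The function $A$ is finite with $\nabla^2A\preceq I$ on $\mathbb R^m$, and $\nabla^2A(y)\succeq\kappa I$ for $|y|\le3b$.

A *task* consists of an initial state, a known reward function and a family of deterministic policies indexed by $\pi\in\mathbb R^n$. A policy and a state sequence $s=(s_1,\dots,s_{H+1})$ determine the actions. Let $R(\pi,s)$ be the resulting total reward, and let $X(\pi,s)\in\mathbb R^{d\times H}$ have columns $\phi(s_h,a_h)$.

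**Assumption 2 (Smooth tasks).** For all $\pi$ and $s$, $R\in[0,1]$ and $\|X\|\le1$. Both are $C^2$ in $\pi$, and for unit vectors $u,u'$,

$$|R_u|,\ b\|X_u\|\le\sqrt L,\qquad |R_{uu'}|,\ b\|X_{uu'}\|\le L.$$

These derivatives are taken with the states held fixed. Neither smoothness in the state nor stability of the dynamics is required.

The main example is $s'=W^*\phi(s,a)+\mathcal N(0,\sigma^2I)$ with $\|W^*\|\le r_w$ and $|\phi|\le r_\phi$, the Gaussian case of the dynamics in [2]. After rescaling, $\kappa=1$ and $b=\max\{1,2\sqrt H r_wr_\phi/\sigma\}$. Softmax transitions on a finite state space are another example, with $\kappa$ depending on $b$ and $m$.

Let $V_k(\pi,W)$ be the expected total reward for the task of episode $k$. We allow weight decay $\mu\in[0,L]$ and set $J_k(\pi)=V_k(\pi,W^*)-\frac\mu2|\pi|^2$. Following [4], the *local regret* of the executed policies is

$$\operatorname{LocReg}(K)=\frac1L\sum_{k=1}^K|\nabla J_k(\pi_k)|^2 .$$

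### 2.2 Bayesian Optimistic Optimization

Fix $\delta\in(0,1)$ and let $p=\lceil\log(C_0Kmdb/(\kappa\delta))\rceil$, where $C_0$ is a large universal constant. We write $x\lesssim y$ if $x\le C(p/\kappa)^Cy$ for a universal $C$. For Gaussian noise, this hides only logarithms.

Our prior is a Gaussian softly truncated at radius $b$:

$$\Pr(W)\propto\exp\big(-\tfrac12\|W\|^2-\chi(W)\big),\qquad \chi(W)=\exp\big(p(\|W\|^2/b^2-1)\big).$$

Given the history $\mathcal H_k$ before episode $k$, put

$$\ell_k^0(W)=\tfrac12\|W\|^2-\log\Pr(\mathcal H_k\mid W),\qquad \ell_k=\ell_k^0+\chi,$$

with densities taken with respect to $\nu$. For $\lambda\in[1/K,1]$, the BOO objective is

$$F_k(\pi,W)=V_k(\pi,W)-\tfrac\mu2|\pi|^2-\lambda\ell_k(W).$$

Let $X_j$ be the feature matrix observed in episode $j$, and let $\Lambda_k=I+\sum_{j<k}X_jX_j^\top$.

## 3 Related Work

Biasing the likelihood toward rewarding models goes back to Kumar and Becker [5]. Finite-time guarantees with function approximation were given for BOO [2] and for Maximize to Explore [6], both with global maximization. Optimistic World Models [7] train a reward-biased objective by gradient methods at scale and evaluate it empirically. Foster, Mhammedi and Rohatgi [8] prove computational barriers to global guarantees for related training-time objectives. We know of no published guarantee for local maxima of the reward-biased objective in nonlinear systems.

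For nonlinear regulators [9] and exponential-family MDPs [10], optimistic planning gives $\sqrt K$ regret against the best policy. That conclusion is stronger than ours, but it requires a global planning oracle. For linear quadratic control, optimism has tractable relaxations that use the special structure of the problem [11, 12].

The closest work on local guarantees is by Dong, Yang and Ma [13]. They reach approximate local maxima for general model classes without optimism, assuming deterministic dynamics and stochastic policies. Their value-based local regret is typically of order $K^{3/4}$. Pfrommer et al. [14] find stationary policies with locally linear models learned from injected noise, and Montenegro et al. [15] learn deterministic policies through action or parameter noise. These works do not need linear features, so the results are not directly comparable. Here all exploration comes from the reward bias.

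Our proofs borrow two ideas from nonconvex optimization. One is to test the Hessian in the direction of the true parameter [16]. The other is to compare two runs of perturbed gradient ascent [17]. The concentration argument is that of [18], and the lower bound adapts Shamir's argument for quadratic bandits [19].

## 4 Local Optimistic Optimization

This section explains why a local maximum must explore, introduces a tolerant notion of local maximum, and states the main theorem.

### 4.1 Exploration as an Instability

Suppose for the moment that $V$ is affine in $W$, that $\ell$ is quadratic, and that $|F_{uu}|\le L$. Let $(\pi,W)$ be a local maximum, and put

$$E=W^*-W,\qquad \Gamma=F(\pi,W)-F(\pi,W^*).$$

The first-order conditions give $F_{EE}=-2\Gamma$ and $J_u(\pi)=F_{uE}$. The Hessian is negative semidefinite, so $F_{uE}^2\le F_{uu}F_{EE}$. Therefore

$$|\nabla J(\pi)|^2\le 2L\,\Gamma .$$

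At a global maximum one has $\sup J-J(\pi)\le\Gamma$, and the usual analysis bounds the sum of the terms $\Gamma$. The same quantity thus controls the true gradient at every local maximum. If a plausible model disagrees about the policy gradient, the objective can be raised by moving the model and the policy together.

In an MDP the value is not affine in $W$, and $E$ need not become small. The key technical fact is that the error in this linearization depends only on the prediction error *along the current policy* (Lemma A.3). Executing the policy controls that error.

### 4.2 Stable Points

For $z=(\pi,W)$, let $\Sigma_z=\mathbb E_z[XX^\top]$, where the expectation runs $\pi$ in the model $W$. Take any $\hat\Sigma$ with $\Sigma_z\preceq\hat\Sigma\preceq\Sigma_z+\lambda I$, and define

$$G=\Lambda_k+\hat\Sigma/\lambda+p^2\big(1+\chi(W)/b^2\big)I,$$

$$g(x,y)=\lambda^{-1}F_k\big(\pi+\sqrt{\lambda/L}\,x,\ W+yG^{-1/2}\big).\tag{1}$$

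Like the natural model gradient of [2, Appendix F.2], the metric $G$ combines real and simulated data. We treat $y$ as a vector in $\mathbb R^{md}$.

**Definition (Stable point).** For $M\ge1$, the point $z$ is *$M$-stable* in episode $k$ if

$$\|W\|\le2b,\qquad|\nabla g(0)|\le M,\qquad\|\nabla_x\nabla_yg(0)\|_{\rm op}\le M.$$

### 4.3 Local Regret

Define

$$\mathcal R(\lambda)=\lambda K(md+b^2)+b^2d/\lambda .$$

**Theorem 4.1 (Local regret of local maxima).** *Let Assumptions 1 and 2 hold. The task of each episode may depend arbitrarily on the past and is revealed before the agent acts. For any agent, the following hold with probability at least $1-\delta$.*

1. *Every local maximum of every $F_k$, $k\le K$, is $10^4$-stable.*
2. *If each executed policy $\pi_k$ belongs to an $M$-stable point $(\pi_k,W_k)$, then $\operatorname{LocReg}(K)\lesssim M^4\mathcal R(\lambda)$.*

*In particular, let $K\ge m+d$ and $\lambda=b\sqrt{d/((md+b^2)K)}$. Then any rule for choosing local maxima satisfies*

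$$\operatorname{LocReg}(K)\lesssim b\sqrt{d(md+b^2)K}.$$

The proof is in Appendix C. For fixed $b$ and $\kappa$, the bound is $\tilde O(d\sqrt{mK})$. This is the dependence on $d$, $m$ and $K$ that [2] obtains for the regret of the global maximizer.

## 5 Optimization

This section shows that, for a fixed task, the agent need not wait for the optimizer to converge. Algorithm 1 takes one policy step and one model step per episode. It refreshes the data and the metric every $\tau$ episodes. Its parameters are

$$\tau=3p,\quad\eta=10^{-4},\quad\rho=\frac1{4\tau},\quad r=e^{-12p},\quad\zeta=e^{-15p},$$

and $\operatorname{clip}(v)=v\min\{1,\rho/|v|\}$.

> **Algorithm 1: BOO via gradient ascent**
>
> 1. Set $(\pi,W)=(0,0)$.
> 2. **For** each phase of $\tau$ episodes, starting at episode $k$:
>    1. Form $g$ at $(\pi,W)$ from $\mathcal H_k$, as in (1).
>    2. Set $x=0$ and draw $y$ uniformly from the ball of radius $r$.
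>    3. **Repeat** $\tau$ times:
>       - Execute $\pi+\sqrt{\lambda/L}\,x$ for one episode.
>       - $x\leftarrow x+\operatorname{clip}(\eta\nabla_xg(x,y))$.
>       - $y\leftarrow y+\operatorname{clip}(\eta\nabla_yg(x,y))$.
>    4. $(\pi,W)\leftarrow(\pi+\sqrt{\lambda/L}\,x,\ W+yG^{-1/2})$.

The random perturbation is applied only to the model and has size at most $K^{-12}$. Its purpose is to move the iterate off unstable equilibria.

**Theorem 5.1 (One step per episode).** *Let Assumptions 1 and 2 hold for a fixed task. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{LocReg}(K)\lesssim\mathcal R(\lambda).$$

*This remains true if each argument of $\operatorname{clip}$ has an error of norm at most $\zeta$, provided that it is computed without the real data of the current phase.*

The proof is in Appendix D. The gradients of $V$ and the matrix $\Sigma_z$ are expectations in the agent's own model, and each coordinate of the integrands has bounded variance (Appendix A). By Chebyshev's inequality, $\operatorname{poly}(K,n,m,d,b,1/\kappa,1/\delta)$ simulated episodes give the required accuracy, with additional failure probability $\delta$.

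The algorithm therefore runs in polynomial time, given routines that sample transitions and evaluate $\psi$, $\nabla A$, $X$, $R$ and the first derivatives of $X$ and $R$. We have not optimized this polynomial, and its degree is large.

## 6 Lower Bounds and Counterexamples

This section shows in which respects the results are sharp. The proofs are in Appendix E.

**Theorem 6.1 (Lower bound).** *For every $d\ge1$ and $K\ge d^2$, there is a fixed Gaussian task satisfying Assumptions 1 and 2, with $m=H=b=\kappa=1$ and $L=\mu=2$, on which every algorithm has*

$$\sup_{\|W^*\|\le1/2}\mathbb E\operatorname{LocReg}(K)\ge d\sqrt K/2048 .$$

Constrained BOO [2, Algorithm 2] maximizes the value over policies and over a credible region. With Gaussian noise and a standard Gaussian prior, the highest-density region is $\{W:\|W-\hat W_k\|_{\Lambda_k}\le\omega\}$, where $\hat W_k$ minimizes $\ell_k^0$. We apply the same weight decay to this problem.

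**Proposition 6.2 (Three obstructions).** *Each of the following occurs in a fixed Gaussian task satisfying Assumptions 1 and 2 with $m=d=n=H=b=L=1$.*

1. *For any $\omega^2\ge12p$, with probability at least $1-\delta$, constrained BOO can follow strict local maxima, starting from a global one, and incur local regret $\Omega(K/\omega^4)$. This happens although $J$ is strongly concave and $W^*$ always lies in the region.*
2. *A point can maximize every $F_k$ globally in $\pi$ and globally in $W$, each with the other fixed, while its repeated execution incurs local regret $K/64$.*
3. *A point can remain a strict local maximum of every $F_k$ while its policy, executed in every episode, is a strict local minimum of $J$.*

Part 1 shows that Theorem 4.1 depends on relaxing the constraint. Part 2 shows that alternating an exact planner with an exact reward-biased fit is not enough. Part 3 shows that stationarity cannot be replaced by local optimality. In particular, our results do not provide the deep exploration of global optimism.

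## 7 Conclusion

In smooth exponential-family MDPs with known bounded rewards and a softly truncated prior, the local maxima of BOO are nearly stationary for the true environment on average over episodes. For a fixed task, one gradient step per episode achieves this at a rate that is optimal in $d$ and $K$ up to logarithms. The optimal dependence on $m$, $b$ and $\kappa$ remains open, as does the case of learned features.

# Appendix

In Appendices A–D, we rescale $\pi$ so that $L=1$ and $\mu\le1$. This changes neither $g$ nor the local regret. The vectors $u,u'$ have unit length.

## A Derivatives of the Value

Call a bounded $m\times H$ array $f(s)$ *predictable* if its column $f_h$ depends only on $s_1,\dots,s_h$. Let $\mathbb P_f$ be the law under which $s_{h+1}$ has natural parameter $f_h$. For predictable $v,v'$, define $\|v\|_f^2=\mathbb E_f\|v\|^2$ and

$$S_f(v)=\sum_h\langle v_h,\psi(s_{h+1})-\nabla A(f_h)\rangle,\qquad I_f(v,v')=\sum_hv_h^\top\nabla^2A(f_h)v'_h .$$

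The summands of $S_f(v)$ are martingale differences, so

$$\mathbb E_fS_f(v)^2=\mathbb E_fI_f(v,v)\le\|v\|_f^2.\tag{2}$$

**Lemma A.1 (Change of measure).** *Let $\Delta=\|f-f'\|_f$, and let $Q$ be a function of $s$ with $|Q|\le1$. Then:*

1. $\|v\|_{f'}\le\|v\|_f+\Delta\sup\|v\|$.
2. $|\mathbb E_fQ-\mathbb E_{f'}Q|\le\Delta$.
3. *If $\sup\|v\|\le1$, then $|\mathbb E_f[QS_f(v)]-\mathbb E_{f'}[QS_{f'}(v)]|\le4\Delta$.*

*Proof.* The chain rule and $\nabla^2A\preceq I$ give $\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le\Delta^2/2$. Part 2 is then Pinsker's inequality. The densities $q,q'$ satisfy $\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}\le\Delta^2$, so part 1 is the triangle inequality in $L^2$.

In part 3, both expectations have absolute value at most 1 by (2), so we may assume $\Delta\le1$. Put $Y=QS_{f'}(v)$. Since $\nabla A$ is 1-Lipschitz, $|Y-QS_f(v)|\le\|f-f'\|$. Hence $\mathbb E_fY^2\le4$ and $\mathbb E_{f'}Y^2\le1$. By Cauchy–Schwarz,

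$$|\mathbb E_fY-\mathbb E_{f'}Y|=\Big|\int Y(\sqrt q+\sqrt{q'})(\sqrt q-\sqrt{q'})\Big|\le3\Delta .$$

Replacing $Y$ by $QS_f(v)$ under $\mathbb P_f$ costs at most another $\Delta$. ∎

For $z=(\pi,W)$, take $f=WX(\pi,\cdot)$ and define

$$D_z(E)=\|EX\|_f,\qquad T_z[u,E]=\mathbb E_f[R\,S_f(EX_u)].$$

Note that $D_z(E)^2=\|E\|_{\Sigma_z}^2\le\|E\|^2$.

**Lemma A.2 (Derivative bounds).** *The function $V$ is $C^2$, with $|V_E|\le D_z(E)$ and $|V_{EE}|\le D_z(E)^2$. If $\|W\|\le3b$, then also*

$$|V_u|\le4,\qquad|V_{uu'}|\le28,\qquad|V_{uE}-T_z[u,E]|\le7D_z(E).$$

*Proof.* The statistic $\psi$ has all exponential moments under $\nu$, so we may differentiate twice under the integral. Dropping the subscript $f$,

$$\begin{aligned}
V_u&=\mathbb E[R_u+RS(WX_u)],\\
V_E&=\mathbb E[RS(EX)],\\
V_{EE}&=\mathbb E\big[R\big(S(EX)^2-I(EX,EX)\big)\big],\\
V_{uE}&=T_z[u,E]+\mathbb E\big[R_uS(EX)+RS(WX_u)S(EX)-RI(WX_u,EX)\big],\\
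V_{uu'}&=\mathbb E\big[R_{uu'}+R_uS(WX_{u'})+R_{u'}S(WX_u)\big]\\
&\quad+\mathbb E\big[R\big(S(WX_u)S(WX_{u'})+S(WX_{uu'})-I(WX_u,WX_{u'})\big)\big].
\end{aligned}$$

Apply (2) and Cauchy–Schwarz, using $\|WX_u\|,\|WX_{uu'}\|\le3$. For $V_{EE}$, note that it is a difference of two numbers in $[0,D_z(E)^2]$. ∎

**Lemma A.3 (The true gradient).** *If $\|W\|\le3b$ and $E=W^*-W$, then*

$$|V_u(\pi,W^*)-V_u(\pi,W)-V_{uE}(\pi,W)|\le12D_z(E).$$

*Proof.* Put $f^*=W^*X$, so that $\|f-f^*\|_f=D_z(E)$. By Lemma A.1,

$$V_u(\pi,W^*)=\mathbb E_{f^*}[R_u+RS_{f^*}(W^*X_u)]$$

is within $5D_z(E)$ of

$$\mathbb E_f[R_u+RS_f(W^*X_u)]=V_u(\pi,W)+T_z[u,E].$$

Now apply the last bound of Lemma A.2. ∎

## B Concentration of the Posterior

Let $Z_k$ have columns $\psi(s_{k,h+1})-\nabla A(W^*\phi(s_{kh},a_{kh}))$. Each column is conditionally 1-sub-Gaussian, because $\nabla^2A\preceq I$. Define

$$\beta=6p(md+b^2),\qquad\hat w_k=\|\Lambda_k^{-1/2}X_k\|\le1.$$

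Let $w_k^2$ be the conditional expectation of $\hat w_k^2$ given the past, the current task and $\pi_k$.

**Lemma B.1 (Good event).** *For any agent, $\sum_{k\le K}\hat w_k^2\le2dp$. With probability at least $1-\delta/2$, we have $\sum_{k\le K}w_k^2\le6dp$ and*

$$|\langle\nabla\ell_k^0(W^*),E\rangle|\le\sqrt\beta\,\|E\|_{\Lambda_k}\quad\text{for all }E\text{ and }k\le K+1.\tag{3}$$

*Proof.* We have $\det\Lambda_{k+1}\ge(1+\hat w_k^2)\det\Lambda_k$ and $\log\det\Lambda_{K+1}\le dp$. Since $\log(1+t)\ge t/2$ on $[0,1]$, the first claim follows.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_k(w_k^2/2-\hat w_k^2)$ is a supermartingale. This gives the second claim outside an event of probability $e^{-p}$.

Let $\Xi_k=\sum_{j<k}Z_jX_j^\top$. For each matrix $\Theta$, the process $\exp(\langle\Theta,\Xi_k\rangle-\frac12\sum_{j<k}\|\Theta X_j\|^2)$ is a supermartingale. Average it over a standard Gaussian $\Theta$ and apply Ville's inequality. Outside an event of probability $e^{-p}$,

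$$\|\Xi_k\Lambda_k^{-1/2}\|^2\le m\log\det\Lambda_k+2p\le3mdp\quad\text{for all }k\le K+1.$$

Since $\nabla\ell_k^0(W^*)=W^*-\Xi_k$, (3) follows. ∎

In the rest of Appendices B–D, we work on this event. Put

$$U_k(W)=\|W-W^*\|_{\Lambda_k}^2+\chi(W).$$

**Lemma B.2 (Restoring force).** *For $k\le K$ and every $W$,*

$$\langle\nabla\ell_k(W),W-W^*\rangle\ge p\chi(W)-2p-\sqrt{\beta K}\,\|W-W^*\|.\tag{4}$$

*For $k\le K+1$ and $\|W\|\le3b$,*

$$\langle\nabla\ell_k(W),W-W^*\rangle\ge\tfrac\kappa2U_k(W)-\tfrac\beta\kappa,\qquad\ell_k^0(W)-\ell_k^0(W^*)\ge-\tfrac\beta\kappa.\tag{5}$$

*Proof.* We have

$$\langle\nabla\chi(W),W-W^*\rangle=2p\chi(W)\big(\|W\|^2-\langle W,W^*\rangle\big)/b^2.$$

If $\|W\|\ge b$, this is at least $p\chi(W)$. Otherwise $\chi(W)\le1$ and it is at least $-p/8$. In both cases it is at least $p\chi(W)-2p$. Convexity of $\ell_k^0$, (3) and $\Lambda_k\preceq KI$ now give (4).

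On the ball of radius $3b$, the second derivative of $\ell_k^0$ in direction $E$ lies between $\kappa\|E\|_{\Lambda_k}^2$ and $\|E\|_{\Lambda_k}^2$. With $t=\|W-W^*\|_{\Lambda_k}$, it follows that

$$\langle\nabla\ell_k^0(W),W-W^*\rangle\ge\kappa t^2-\sqrt\beta\,t,\qquad\ell_k^0(W)-\ell_k^0(W^*)\ge\tfrac\kappa2t^2-\sqrt\beta\,t .$$

Using $\sqrt\beta\,t\le\kappa t^2/2+\beta/(2\kappa)$ and $4p\le\beta$ gives (5). ∎

## C Bounding the Local Regret

**Lemma C.1 (The Hessian near a point).** *Let $\|W\|\le2b$ and $B=\nabla_x\nabla_yg(0)$. Every point $(\pi',W')$ that corresponds to the unit ball in (1) satisfies*

$$\|W'\|\le3b,\qquad e^{-5}\le\chi(W')/\chi(W)\le e^5.$$

*Throughout that ball,*

$$\left\|\nabla^2g-\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\right\|_{\rm op}\le10^4.$$

*Proof.* Let $z'=(\pi',W')$. Then $|\pi'-\pi|\le\sqrt\lambda$, $\|W'-W\|\le1/p$ and $D_z(W'-W)\le\sqrt\lambda$. The first two claims follow, since $|\|W'\|^2-\|W\|^2|\le5b/p$. For $f'=W'X(\pi',\cdot)$, we also get

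$$\|f'-f\|_f\le\sqrt\lambda+3b\cdot\sqrt\lambda/b=4\sqrt\lambda .$$

Fix $E$ with $\|E\|_G\le1$. Then $\|E\|\le1$ and $D_z(E)\le\sqrt\lambda$. Lemma A.1(1) gives

$$D_{z'}(E)\le\|EX(\pi',\cdot)\|_f+4\sqrt\lambda\le6\sqrt\lambda .$$

*Mixed block.* In $T_{z'}[u,E]$, replace $R(\pi',\cdot)$ by $R(\pi,\cdot)$, then $X_u(\pi',\cdot)$ by $X_u(\pi,\cdot)$, then $f'$ by $f$. By (2) and Lemma A.1(3), these changes cost at most $\sqrt\lambda$, $\sqrt\lambda$ and $16\sqrt\lambda$. Lemma A.2 now gives

$$|V_{uE}(z')-V_{uE}(z)|\le(42+18+7)\sqrt\lambda .$$

Thus the mixed block of $\nabla^2g$ differs from $B$ by at most 67.

*Diagonal blocks.* The $xx$ block has norm at most $28+\mu\le29$. In the $yy$ block, the value contributes at most $D_{z'}(E)^2/\lambda\le36$, and $\ell_k^0$ contributes at most 1. Finally,

$$\|\nabla^2\chi(W')\|_{\rm op}\le38p^2\chi(W')/b^2,\qquad\|E\|^2\le b^2/(p^2\chi(W)),$$

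so $\chi$ contributes at most $38e^5$. The total $67+37+38e^5$ is less than $10^4$. ∎

**Lemma C.2 (Local maxima are stable).** *For $k\le K$, every local maximum of $F_k$ is $10^4$-stable.*

*Proof.* The derivative in direction $E=W^*-W$ vanishes, so

$$\langle\nabla\ell_k(W),W-W^*\rangle=-V_E/\lambda\le K\|E\|.$$

Suppose $t=\|W\|/b\ge2$. Then $\|E\|\le2bt$ and $\chi(W)\ge e^{3pt/2}$. By (4),

$$e^{3pt/2}\le2+2bt\big(K+\sqrt{\beta K}\big),$$

which is impossible by the choice of $p$. Hence $\|W\|\le2b$.

We have $\nabla g(0)=0$ and $\nabla^2g(0)\preceq0$. The diagonal blocks have norm at most $10^4$ by Lemma C.1. Negative semidefiniteness then bounds the mixed block by $10^4$. ∎

**Lemma C.3 (One episode).** *If $z=(\pi_k,W)$ is $M$-stable in episode $k$, then*

$$|\nabla J_k(\pi_k)|^2\lesssim M^4\big(\lambda\beta+b^2w_k^2/\lambda\big).$$

*Proof.* Put $E=W^*-W$, $N=\|E\|_G$ and $D=D_z(E)$. Stability gives $|\nabla_\pi F_k|\le M\sqrt\lambda$ and $|V_{uE}|\le M\sqrt\lambda N$. Also $D\le\sqrt\lambda N$. By Lemma A.3,

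$$|\nabla J_k(\pi_k)|\le\sqrt\lambda\,\big(M+(M+12)N\big).\tag{6}$$

It remains to bound $N$. The definition of $G$ and $\|E\|\le3b$ give

$$N^2\lesssim U_k(W)+b^2+D^2/\lambda.\tag{7}$$

The derivative of $F_k/\lambda$ in direction $E$ is at most $MN$. By (5) and $|V_E|\le D$,

$$U_k(W)\lesssim MN+D/\lambda+\beta.\tag{8}$$

Under the true model, $\|EX\|_{f^*}\le w_k\|E\|_{\Lambda_k}\le w_kN$. Apply Lemma A.1(1) from $f^*$ to $f$, with $v=EX$. This gives

$$D\le(1+\|E\|)\,\|EX\|_{f^*}\le4bw_kN.\tag{9}$$

Combining (7)–(9), for some factor $C_1\lesssim1$ we have

$$N^2\le C_1\Big(\beta+\big(M+\tfrac{bw_k}\lambda\big)N+\tfrac{b^2w_k^2}\lambda N^2\Big).$$

If $b^2w_k^2/\lambda\le1/(2C_1)$, we absorb the last term and obtain $N^2\lesssim\beta+M^2+b^2w_k^2/\lambda^2$. The claim then follows from (6).

Otherwise $1\lesssim b^2w_k^2/\lambda$. Lemma A.2 gives $|\nabla J_k(\pi_k)|\le|\nabla_\pi F_k|+8\le M+8$, and the claim follows again. ∎

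**Proof of Theorem 4.1.** Part 1 is Lemma C.2. For part 2, sum Lemma C.3 and use $\sum_kw_k^2\le6dp$. The stated $\lambda$ balances the two terms of $\mathcal R(\lambda)$, and it lies in $[1/K,1]$ when $K\ge m+d$. ∎

## D Analysis of Gradient Ascent

Since $r+2\tau\rho\le1$, every phase stays in the unit ball of its coordinates. Call a complete phase *calm* if every argument of $\operatorname{clip}$ has norm at most $\rho$. We show that calm phases start at stable points, and that few phases fail to be calm.

**Lemma D.1 (Instability is detected).** *Suppose a phase starts with $\|W\|\le2b$ and $\eta\|B\|_{\rm op}\ge25\tau$. Its conditional probability of being calm is at most $md\,e^{-3p}$.*

*Proof.* Let $\gamma=\eta\|B\|_{\rm op}$, and let $(x_*,y_*)$ be a top singular pair of $B$. Let $\mathcal C$ be the set of initial values of $y$ from which some admissible sequence of errors produces a calm run. This set is compact.

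Suppose two points of $\mathcal C$ differ by $\Delta y_*$ with $\Delta\ge\zeta$, and consider their calm runs. Put $q_{-1}=0$ and $q_0=\Delta y_*$. For $1\le j\le2\tau$, let $q_j$ be the difference between the runs in the block changed by the $j$th update, just after that update. By Lemma C.1,

$$q_{j+1}=q_{j-1}+\eta B_jq_j+e_j,\qquad|e_j|\le|q_j|+|q_{j-1}|+2\zeta,$$

where $B_j=B$ for even $j$ and $B_j=B^\top$ for odd $j$. Induction gives $|q_j|\le(\gamma+5)^j\Delta$.

Let $c_j$ be the component of $q_j$ along $y_*$ for even $j$, and along $x_*$ for odd $j$. Then $c_{j+1}\ge\gamma c_j-5(\gamma+5)^j\Delta$. A second induction gives

$$c_j\ge\big(2\gamma^j-(\gamma+5)^j\big)\Delta .$$

Since $(1+5/\gamma)^{2\tau}\le e^{2/5}<3/2$, we obtain $c_{2\tau}\ge\zeta\,25^{6p}/2>2$. This is impossible for two points in the unit ball.

Thus $\mathcal C$ meets every line parallel to $y_*$ in a set of length at most $\zeta$. A ball of radius $r$ in $\mathbb R^{md}$ contains the double cone over its equatorial section, so its volume is at least $2r/(md)$ times that of the section. The probability of $\mathcal C$ is therefore at most $md\,\zeta/(2r)\le md\,e^{-3p}$. ∎

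**Lemma D.2 (Few phases are not calm).** *Outside a further event of probability $\delta/4$, every phase starts with $\|W\|\le2b$. Moreover, the number of complete phases that are not calm is*

$$\lesssim d\,(\beta+b^2/\lambda+b^4).$$

*Proof.* We track the objective along the run.

*Step 1: progress within a phase.* Suppose the phase starts with $\|W\|\le2b$. Let $v$ be an argument of $\operatorname{clip}$. Each diagonal block of $\nabla^2g$ has norm at most $1/\eta$, so the update increases $g$ by at least

$$|\operatorname{clip}(v)|\,(|v|/2-\zeta)/\eta .$$

For phase $i$, let $\mathcal G_i=\sum|\operatorname{clip}(v)||v|/(2\eta)$, summed over its updates. Then $\mathcal G_i\ge0$, and $\mathcal G_i\ge\rho^2$ if the phase is not calm.

On the unit ball, Lemma A.2 and (3) give the crude bound

$$|\nabla_yg|\le K+\sqrt\beta+4b\sqrt K+6pe^{8p}\le e^{10p}.$$

The initial perturbation therefore costs at most $e^{-2p}$. The errors cost at most $2\tau\rho\zeta/\eta\le e^{-2p}$. Altogether, $g$ increases by at least $\mathcal G_i-2e^{-2p}$.

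*Step 2: the cost of new data.* Let $W_i'$ be the model at the end of phase $i$. Put $E_i=W^*-W_i'$ and $\mathcal L_i=\sum_j\|E_iX_j\|^2$, where $j$ runs over the episodes of the phase. Adding these episodes raises $\ell^0(W_i')-\ell^0(W^*)$ by at most

$$\tfrac12\mathcal L_i+\sum_j\langle Z_j,E_iX_j\rangle .$$

The matrix $E_i$ can be computed before any of these episodes is run. By sub-Gaussianity and Ville's inequality, outside an event of probability $e^{-p}\le\delta/4$,

$$\sum_{i\le t}\sum_j\langle Z_j,E_iX_j\rangle\le\tfrac12\sum_{i\le t}\mathcal L_i+p\quad\text{for all }t.$$

Consider the potential $F_k(\pi,W)/\lambda+\ell_k^0(W^*)$ at phase boundaries. Initially it is at least $-1$. By (5), it is at most $1/\lambda+\beta/\kappa-\chi(W)$ whenever $\|W\|\le3b$. Hence, if the first $t$ phases start with $\|W\|\le2b$,

$$\chi(W_t')+\sum_{i\le t}(\mathcal G_i-\mathcal L_i)\le1/\lambda+2\beta/\kappa.\tag{10}$$

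These phases have $\mathcal L_i\le16\tau b^2$. Thus

$$\chi(W_t')\le K+2\beta/\kappa+16b^2K<e^{3p},$$

which means $\|W_t'\|<2b$. By induction, all phases start with $\|W\|\le2b$, and (10) holds for all complete phases.

*Step 3: phases that start with a poor fit.* Let phase $i$ start at $(\pi,W)$ in episode $k$, and write $U=U_k(W)$. Take any $(\pi',W')$ in its unit ball, and put $E'=W^*-W'$. Lemma C.1 and (7) give

$$U_k(W')\ge e^{-5}U-1,\qquad\|E'\|_G^2\lesssim U+b^2/\lambda .$$

Here (7) uses only the definition of $G$, and $D\le3b$. By (5) and $|V_{E'}|\le4b$,

$$|\nabla_yg|\,\|E'\|_G\ge\tfrac\kappa2(e^{-5}U-1)-\beta/\kappa-4b/\lambda .$$

Therefore $\sqrt U\lesssim|\nabla_yg|$ throughout the ball once $U$ exceeds $\beta+b^2/\lambda$ by a sufficiently large polynomial in $p/\kappa$. We can thus choose a threshold

$$1\le U_0\lesssim\beta+b^2/\lambda+b^4$$

such that $U\ge U_0$ forces $|v|\ge34\tau b^2/\rho$ in the first model update. For such a phase, $\mathcal G_i\ge17\tau b^2\ge\mathcal L_i+\rho^2$.

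*Step 4: the other phases.* Within a phase, $\Lambda_j\preceq\tau\Lambda_k$. If $U<U_0$, then

$$\|E_iX_j\|^2\le\|E_i\|_{\Lambda_k}^2\,\|\Lambda_k^{-1/2}X_j\|^2\le(2U_0+2)\,\tau\,\hat w_j^2 .$$

By Lemma B.1, the sum of $\mathcal L_i$ over these phases is $\lesssim dU_0$. Substituting this bound and Step 3 into (10) shows that $\rho^2$ times the number of phases that are not calm is $\lesssim dU_0$. Since $\rho^{-2}\lesssim1$, the lemma follows. ∎

**Proof of Theorem 5.1.** Take the events of Lemmas B.1 and D.2. By Lemma D.1 and a union bound, we may also assume that $\eta\|B\|_{\rm op}<25\tau$ in every calm phase. The total failure probability is at most $\delta$.

*Calm phases.* The first two updates show that each block of $\nabla g$ has norm at most $(\rho+\zeta)/\eta$ somewhere in the unit ball. The Hessian has norm at most $(25\tau+1)/\eta$ on that ball. Hence the starting point is $M$-stable with $M\lesssim1$.

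Its policy is executed in the first episode of the phase, so Lemma C.3 applies. The other policies of the phase are within $\sqrt\lambda$ of it, and $\nabla J$ is 29-Lipschitz. The calm phases therefore contribute

$$\lesssim\lambda K\beta+\frac{b^2}\lambda\sum_kw_k^2\lesssim\mathcal R(\lambda).$$

*Other episodes.* Every policy update has the form $\pi\leftarrow\pi+\theta\eta(\xi-\mu\pi)$, with $\theta\in[0,1]$ and $|\xi|\le4+\zeta/\eta\le5$. By induction $\mu|\pi|\le5$, so $|\nabla J|\le9$ in every episode.

An incomplete last phase contributes at most $81\tau\lesssim1$. By Lemma D.2, the phases that are not calm contribute

$$\lesssim b^2d/\lambda+\min\{K,\ d(md+b^2)\}+\min\{K,\ db^4\}.$$

Each minimum is at most the geometric mean of its arguments, and hence at most $b\sqrt{d(md+b^2)K}\le\mathcal R(\lambda)$. ∎

## E Proofs for Section 6

All examples have $H=1$ and action $\pi$, with $s_2\sim\mathcal N(W\phi(\pi),1)$. The reward is $R=\frac12+\alpha e^{1/2}\sin s_2$, where $0<\alpha\le e^{-1/2}/2$. Thus

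$$V(\pi,W)=\tfrac12+\alpha\sin(W\phi(\pi)).$$

### E.1 Proof of Theorem 6.1

Take $n=d$, $\alpha=e^{-1/2}/2$ and $\phi(\pi)=\pi/\sqrt{1+|\pi|^2}$. Direct differentiation gives $|\phi_u|\le1$ and $|\phi_{uu'}|\le2$, so Assumption 2 holds with $L=2$.

For $|W^*|\le1/2$, the Hessian of $V$ in $\pi$ has norm less than 1. Hence $J=V-|\pi|^2$ is 1-strongly concave, and $|\nabla J(\pi)|\ge|\pi-\pi^*|$ for its maximizer $\pi^*$. Identify $W^*$ with a vector. The first-order condition is solved by $\pi^*=tW^*$, where

$$2t=\alpha\cos\big(\langle W^*,\phi(tW^*)\rangle\big)\,(1+t^2|W^*|^2)^{-3/2}.$$

This equation has a root $t\in[1/8,1/6]$, which depends only on $|W^*|$.

Let $W^*=\Delta\epsilon$, with $\epsilon\in\{\pm1\}^d$ and $\Delta=K^{-1/4}/2$. Then $|W^*|\le1/2$, because $K\ge d^2$. Define

$$Q_i(\epsilon)=\mathbb E_\epsilon\sum_k(\pi_{k,i}-t\Delta\epsilon_i)^2,$$

and let $\epsilon'$ be $\epsilon$ with coordinate $i$ flipped. We claim that

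$$Q_i(\epsilon)+Q_i(\epsilon')\ge Kt^2\Delta^2/2 .$$

This is immediate if $Q_i(\epsilon)\ge Kt^2\Delta^2$. Otherwise $\mathbb E_\epsilon\sum_k\pi_{k,i}^2\le4Kt^2\Delta^2$. Since $|\phi_i(\pi)|\le|\pi_i|$, the laws of the two interactions satisfy

$$\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_{\epsilon'})\le2\Delta^2\cdot4Kt^2\Delta^2=t^2/2 .$$

Their total variation distance is therefore at most $1/2$. For every $k$,

$$\mathbb P_\epsilon(\epsilon_i\pi_{k,i}\le0)+\mathbb P_{\epsilon'}(\epsilon_i\pi_{k,i}>0)\ge\tfrac12 .$$

Each of these events costs at least $t^2\Delta^2$, which proves the claim.

Averaging over $\epsilon$, summing over $i$ and dividing by $L=2$ gives an average local regret of at least $dKt^2\Delta^2/8\ge d\sqrt K/2048$. ∎

### E.2 Proof of Proposition 6.2

*Part 1.* Take $\phi(\pi)=\sin\pi$, $\mu=1$, $W^*=-1/2$ and $\alpha=1/(100\omega^2)$. Up to a constant, the constrained objective is

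$$O(\pi,W)=\alpha\sin(W\sin\pi)-\pi^2/2.$$

For $|W|\le2\omega$, it is $\frac12$-strongly concave in $\pi$, with derivative $\alpha W$ at $\pi=0$. For $W\in(0,2\omega]$, its maximizer therefore satisfies $0<\pi(W)\le2\alpha W$. In a neighborhood of $(\pi(W),W)$, we have $\partial_WO>0$.

Let $\bar W_k=\hat W_k+\omega\Lambda_k^{-1/2}$ be the upper end of the credible interval. Whenever $\bar W_k\in(0,2\omega]$, the point $(\pi(\bar W_k),\bar W_k)$ is a strict local maximum of the constrained problem. Let the agent choose it. In episode 1 it is a global maximum, because $\max_\pi O(\pi,W)$ is even in $W$ and increasing on $[0,\omega]$.

Here $\beta=12p\le\omega^2$. By (3) and a Gaussian tail bound, with probability at least $1-\delta$,

$$\sqrt{\Lambda_k}\,|\hat W_k-W^*|\le\omega\quad\text{and}\quad|Z_k|\le\omega\qquad\text{for all }k\le K.$$

On this event, $\bar W_k\le2\omega$. Suppose $\bar W_k>0$. Then $0<X_k\le2\alpha\bar W_k$, and

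$$\hat W_{k+1}-\hat W_k=\frac{X_k\big(Z_k+(W^*-\hat W_k)X_k\big)}{\Lambda_{k+1}},\qquad\Lambda_k^{-1/2}-\Lambda_{k+1}^{-1/2}\le X_k .$$

Consequently

$$\bar W_{k+1}\ge\bar W_k-3\omega X_k\ge(1-6\alpha\omega)\bar W_k>0 .$$

By induction, $\pi_k>0$ for all $k\le K$. Since $J$ is strongly concave, $J'(\pi_k)\le J'(0)=-\alpha/2$. The local regret is at least $K\alpha^2/4$.

*Part 2.* Take $\phi(\pi)=\sin\pi$, $\mu=1$, $W^*=-1/2$ and $\alpha=1/4$. Executing $\pi=0$ gives a zero feature, so the posterior never changes. The value is constant on both coordinate axes. Thus $(0,0)$ maximizes $F_k$ in each variable separately. However, $J'(0)=-1/8$.

*Part 3.* Take $\phi(\pi)=(1-\cos\pi)/2$, $\mu=1/32$, $W^*=1/2$ and $\alpha=1/4$. Again, executing $\pi=0$ leaves the posterior unchanged. At $(0,0)$, the gradient of $F_k$ vanishes. Its Hessian is diagonal, with entries $-\mu$ and $-\lambda(1+\chi''(0))$, so the point is a strict local maximum. However, $J'(0)=0$ and $J''(0)=1/32>0$. ∎
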